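# The best rate for estimating the global intensity of a cyclic Poisson process with linear trend and thinly supported cyclic component

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear trend raises the mean squared error for the global intensity of a cyclic Poisson process, observed over $n$ periods, from order $1/n$ to order $1/\ln n$. We determine how much of this loss can be avoided when the cyclic component is carried by an unknown set of phases that meets at most $A2^{\alpha j}$ dyadic intervals of length $2^{-j}$, for every $j$. The period is known, and the slope and the global intensity are bounded. For $0<\alpha<1/2$ the minimax risk has exact order $n^{-1}+n^{4\alpha-2}(\ln n)^{2\alpha-2}$. It is asymptotically the same as without trend if and only if $\alpha\le 1/4$. The order is $(\ln n)^{-2}$ for $\alpha=1/2$ and $(\ln n)^{-1}$ for $1/2<\alpha\le1$. One estimator attains all the rates with $\alpha\le1/2$.

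*Mathematics Subject Classification:* 60G55, 62G05, 62C20.

*Keywords and phrases:* cyclic Poisson process, global intensity, linear trend, minimax lower bound, covering numbers.

## 1. Introduction

Consider a Poisson process $X=X^0+X^c$ on $[0,\infty)$ with two independent Poisson components. The trend $X^0$ has intensity $as$, with $a$ unknown. The cyclic component $X^c$ has a known period, which we take as the unit of time. Thus, for an unknown finite measure $\mu$ on $[0,1)$,
$$EX(k+B)=\mu(B)+a\int_{k+B}s\,ds,\qquad B\subset[0,1),\quad k=0,1,\dots\tag{1.1}$$
From one realization of $X$ in the window $W_n=[0,n)$ we wish to estimate the global intensity $\theta=\mu([0,1))$.

If $a=0$, then $X(W_n)/n$ has mean squared error $\theta/n$. For $a>0$ and absolutely continuous $\mu$, Mangku [9] constructed estimators with mean squared error asymptotic to $a/\ln n$. Helmers and Mangku [6] estimate the density of $\mu$ in the same model. These estimators take no advantage of the cyclic events being confined to a small part of the period. We ask how far they can be improved when this is so, but the part in question is unknown.

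Call $[l2^{-j},(l+1)2^{-j})\subset[0,1)$ a *cell of depth $j$*. Call it *charged* if it has positive $\mu$-measure. Given $0<\alpha\le1$ and $A\ge1$, we assume that
$$\text{at most }A2^{\alpha j}\text{ cells of depth }j\text{ are charged},\qquad j=0,1,\dots\tag{1.2}$$
For $\alpha=1$ this is no restriction. Fix $\bar a,M>0$, and let $\mathcal P_\alpha$ consist of the pairs $(a,\mu)$ satisfying (1.2), $0\le a\le\bar a$ and $\theta\le M$. We show that the minimax risk over $\mathcal P_\alpha$ has order $n^{-1}+\varepsilon_n^2$, where
$$\varepsilon_n=\begin{cases}n^{2\alpha-1}(\ln n)^{\alpha-1},&\alpha<1/2,\\(\ln n)^{-1},&\alpha=1/2,\\(\ln n)^{-1/2},&\alpha>1/2.\end{cases}\tag{1.3}$$

The closest earlier work that we know is by Lev, Peled and Peres [8]. They prove that in Gaussian white noise, measures of Hausdorff dimension at most $\alpha$ can be recovered if $\alpha<1/2$, and cannot all be detected if $\alpha>1/2$. The role of dimension $1/2$ is therefore theirs. The minimax risk for the sum of a sparse Gaussian vector was found by Collier, Comminges and Tsybakov [2], and a sparse Poisson problem is treated in [3]. Those papers restrict the support at a single scale. The main new points here are the exact rate below dimension $1/2$ and the threshold $1/4$. The logarithmic gain in (1.3), which settles the case $\alpha=1/4$, comes from combining many scales.

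Our estimator uses the recursion of Collet, Eckmann, Glaser and Martin [1] and of Derrida and Retaux [4], also known as parking on a tree. We need it on an arbitrary tree satisfying (1.2), with arbitrary Poisson inputs. The lower bound uses the standard mixture method, with Mandelbrot's fractal percolation as the prior.

Section 2 defines the estimator and bounds its error. Section 3 shows that the bounds cannot be improved. The proofs are collected in Section 4.

## 2. The estimator and its error

Constants $c,C>0$ depend only on $\alpha,A,\bar a,M$ and may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm, and $n$ is always sufficiently large. Put
$$D=\lceil\log_2(24\bar a\,n^2\ln n)\rceil,\qquad d=\lceil3D/4\rceil,\qquad h=18w_0,$$
where $w_0$ is the power of two in $(D/800,D/400]$. Then $2\log_2n\le D\le3\ln n$.

An event at time $s\in W_n$ has *cycle* $k=\lfloor s\rfloor$ and *phase* $s-k$. Give it the weight $h+b_k$, where
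$$b_k=\#\{y\in\{1,\dots,h\}:\ 2^yD(k+1)^2\le n^2\}.$$

Fix $i\in\{0,1\}$ and use only the cycles of parity $i$. For a cell $u$ of depth $D+h$, let $Z_u$ be the total weight of the events with phase in $u$. For a larger cell $v$ with halves $v',v''$, set
$$Z_v=(Z_{v'}+Z_{v''}-1)_+.\tag{2.1}$$
Let $F_i$ be the union of the cells $v$ of depth $d$ with $Z_v\ge2D$. Let $S_i\subset W_n$ be the set of times whose phase lies in $F_i$ and whose cycle has the *other* parity. With the slope estimator $\hat a_n=2X(W_n)/n^2$ of [9], define
$$\hat\theta_n=\frac1n\sum_{i=0}^1\Big(X(S_i)-\hat a_n\int_{S_i}s\,ds\Big).\tag{2.2}$$
This estimator uses $\bar a$, but not $\alpha$, $A$ or $M$.

In (2.1), passing to a larger cell costs one unit of weight, and events in the same cell share that cost. Hence only strongly clustered groups of events reach depth $d$. Half of the cycles locate such groups, and the other half measure the mass found there. The extra weight $b_k$ for early cycles is needed only when $\alpha=1/2$.

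We compare $\hat\theta_n$ with the estimator that would be available if the trend events could be removed.

**Theorem 2.1.** *Let $1/4\le\alpha\le1/2$. Uniformly over $\mathcal P_\alpha$,*
$$\big\|\hat\theta_n-X^c(W_n)/n\big\|_2\le C\varepsilon_n.\tag{2.3}$$

**Corollary 2.2.** *Let $0<\alpha\le1/4$. Uniformly over $\mathcal P_\alpha$, as $n\to\infty$,*
$$E\hat\theta_n=\theta+o(n^{-1/2}),\qquad \operatorname{Var}(\hat\theta_n)=\theta/n+o(1/n).$$
*For fixed $(a,\mu)\in\mathcal P_\alpha$, $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,\theta)$.*

## 3. Lower bounds and the cost of the trend

Let
$$R_n(\alpha)=\inf_T\sup_{\mathcal P_\alpha}E(T-\theta)^2,$$
where $T$ ranges over all estimators based on $X$ in $W_n$.

**Theorem 3.1.** *For every $0<\alpha\le1$,*
$$c(n^{-1}+\varepsilon_n^2)\le R_n(\alpha)\le C(n^{-1}+\varepsilon_n^2).\tag{3.1}$$
*The lower bound holds even when it is known that $a=\bar a$. Moreover, $nR_n(\alpha)\to M$ if $\alpha\le1/4$, and $nR_n(\alpha)\to\infty$ if $\alpha>1/4$.*

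The limit $M$ is the minimax constant of the model without trend. At the other extreme, the logarithmic rate of [9] is the best possible for every $\alpha>1/2$.

**Example 3.2.** Divide $[0,1)$ into $b$ equal parts, keep any two, and repeat inside each part kept. Let $\mu$ be any finite measure on the resulting set, the choices being unknown. For $b=16$, (1.2) holds with $\alpha=1/4$ and $A=2$, so $\hat\theta_n$ has mean squared error $\theta/n+o(1/n)$. For $b=8$ its mean squared error is $O(n^{-2/3}(\ln n)^{-4/3})$, and for $b=4$ it is $O((\ln n)^{-2})$.

**Remark 3.3.** Singular measures are not essential. Theorems 2.1 and 3.1 remain true if $\mu$ is required to have a density, as in [9], and (1.2) is imposed only for
$$j\le J:=\lceil(3/\alpha)\log_2n\rceil.\tag{3.2}$$
Indeed, the upper bounds use (1.2) only up to depth $D+h\le J$, and the lower bounds are also obtained below with densities.

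**Remark 3.4.** The numerical constants in Section 2 were chosen to simplify the proof, and they require extremely large $n$. We make no claim about (2.2) for windows of practical size.

## 4. Proofs

Throughout, $q=2^{-\alpha}$, so the bound in (1.2) is $Aq^{-j}$. We begin with two lemmas, in which the parity $i$ is fixed.

**Lemma 4.1.** *If a cell $v$ of depth $d$ is not charged, then $P(Z_v\ge2D)\le2^{1-2D}$.*

*Proof.* We have $2^{b_k}\le1+n^2/(D(k+1)^2)$. Hence, for $u\subset v$ of depth $D+h$,
$$\ln E2^{Z_u}\le\bar a\,2^{-D}\sum_{k<n}(k+1)2^{b_k}\le2\bar a\,n^22^{-D}\le\frac1{4D}.$$
So $E2^{Z_u}-1\le1/(2D)$.

For integers $z\ge0$ we have $2^{(z-1)_+}-1\le(2^z-1)/2$. If $E2^Z-1\le1/s$ for both halves of a cell, where $s\ge1$, independence therefore gives the bound $1/s+1/(2s^2)\le1/(s-\frac12)$ for the cell itself. Fewer than $2D$ steps lead to $v$, so $E2^{Z_v}\le1+1/D$. Markov's inequality finishes the proof. ∎

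**Lemma 4.2.** *Let $1/4\le\alpha\le1/2$. There is a constant $K_0$ with the following property. If $a=0$, $\mu$ satisfies (1.2) and $\theta=K_0\varepsilon_n$, then $P(Z_v\ge2D)\ge1/2$ for some charged cell $v$ of depth $d$.*

*Proof.* **Step 1: an identity.** For integers $x\ge0$ put $\varphi_v(x)=E(Z_v-x)_+$. Nonnegative integers $z',z'',s$ satisfy
$$(z'+z''-s)_+=(z'-s)_++(z''-s)_++\#\{1\le y\le s:\ z'\ge y,\ z''\ge s+1-y\}.$$
By independence,
$$\varphi_v(x)=\varphi_{v'}(x+1)+\varphi_{v''}(x+1)+\sum_{\substack{y+y'=x+2\\y,y'\ge1}}P(Z_{v'}\ge y)P(Z_{v''}\ge y').\tag{4.1}$$
In particular, if disjoint cells $z\subset U$ lie $t_z$ levels below $U$, then
$$\varphi_U(x)\ge\sum_z\varphi_z(x+t_z).\tag{4.2}$$

Let $K\ge1$ be a constant, to be fixed in Step 2. Say that $\mathsf H(j,w)$ holds if each cell $u$ of depth $j$ has a number $\pi_u\ge0$ and a set $G_u\subset\{1,\dots,18w\}$ with at least $17w$ elements, such that
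$$\varphi_u(x)\ge\pi_uq^y(y-x)\quad(y\in G_u,\ x\ge0),\qquad\sum_u\pi_u\ge\frac{Kq^{-j}}{w^2}.\tag{4.3}$$
Only charged cells can have $\pi_u>0$. For $0\le t\le4w$, the set $G_u$ meets $(t,t+w+1]$, so
$$\varphi_u(t)\ge\pi_uq^{t+w+1}.\tag{4.4}$$
Our aim is to find a depth $j$ at which
$$\sum_{u\text{ of depth }j}EZ_u\ge Bq^{-j},\qquad B=1+\frac A{1-q}.\tag{4.5}$$

**Step 2: halving $w$.** We show that there are a power of two $w_*$ and a constant $K$ such that, for even $w>w_*$ and $11w\le j\le D$,
$$\mathsf H(j,w)\text{ implies either }\mathsf H(j-11w,w/2)\text{, or (4.5) at depth }j-11w.\tag{4.6}$$
The conditions placed on $w_*$ below use only $K\ge1$.

Say that a cell $z$ of depth $j-t$ has *height* $t$, and put $\Pi(z)=\sum_{u\subset z}\pi_u$. Call $z$ *heavy* if $0\le t\le4w$ and $q^t\Pi(z)>q^{-2w}$. In this step, $U$ denotes a cell of height $11w$.

Suppose first that the maximal heavy cells carry at least half of $\sum\pi_u$. By (4.2) and (4.4), a heavy cell satisfies
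$$EZ_z\ge q^{t+w+1}\Pi(z)>q^{1-w}\ge22w,$$
provided $w_*$ is large. Hence $\varphi_z(11w-t)\ge EZ_z/2$. Applying (4.2) to the maximal heavy cells gives
$$\sum_UEZ_U\ge\frac{q^{5w+1-j}}{4w^2}\ge Bq^{-(j-11w)},$$
again for large $w_*$. This is the second alternative of (4.6).

Otherwise, set $\pi_u=0$ inside all heavy cells. No heavy cells remain, and the new total $m=\sum\pi_u$ is at least $Kq^{-j}/(2w^2)$. Take independent variables $Y_u$ with
$$P(Y_u=y)=(1-q)^2\pi_uq^y\qquad(y\in G_u,\ y>2w),$$
and with the remaining probability at $0$. This is possible because $\pi_u\le q^{-2w}$.

Let $y_0$ be the least element of $G_u$ exceeding $x$. Then
$$E(Y_u-x)_+\le(1-q)^2\pi_uq^{y_0}(y_0-x)\sum_{l\ge0}(l+1)q^l\le\varphi_u(x).$$
If there is no such element, the left side is zero. Every convex nondecreasing function on the nonnegative integers is a constant plus a nonnegative combination of the functions $(\cdot-x)_+$. Also, $(Z_U-x)_+$ is convex and nondecreasing in each of the independent variables $Z_u$. Replacing the $Z_u$ by the $Y_u$, one at a time, therefore cannot increase $\varphi_U$. We bound $\varphi_U$ from below after this replacement, for which (4.1) still holds.

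Let $z$ have height $t\le4w$, and let $y>2w$. Then $Z_z\ge y$ whenever some $u\subset z$ has $Y_u=y+t$. These events are independent, and their probabilities sum to at most $q^{y+t}\Pi(z)\le1$. Hence
$$P(Z_z\ge y)\ge\tfrac12(1-q)^2q^{y+t}\sum_{u\subset z}\pi_u\mathbf 1(y+t\in G_u).\tag{4.7}$$

Now fix $0\le x\le9w$ and expand $\varphi_U(x)$ by (4.1). A cell $v\subset U$ of height $t+1\le4w$ contributes a sum over $y+y'=x+11w-t+1$. Keep only the $3w$ terms with $2w<y\le5w$. In these terms $y'>2w$, and both $y+t$ and $y'+t$ are at most $18w$. For each $u\subset v'$ and $u'\subset v''$, at least $w$ of the terms have both $y+t\in G_u$ and $y'+t\in G_{u'}$. So (4.7) gives
$$\varphi_U(x)\ge cw\,q^{x+11w}\sum_{t=0}^{4w-1}\ \sum_{v\subset U\text{ of height }t+1}q^t\Pi(v')\Pi(v'').$$

Since $q^y(y-x)\le q^x/(1-q)$, the first part of (4.3) holds for $U$ with $G_U=\{1,\dots,9w\}$ and with numbers $\pi'_U$ satisfying
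$$\sum_U\pi'_U\ge cw\,q^{11w}\sum_{t<4w}\Gamma_t,\qquad\Gamma_t=q^t\sum_{v\text{ of height }t+1}\Pi(v')\Pi(v'').\tag{4.8}$$

To bound this sum, put $Q_t=q^t\sum_{z\text{ of height }t}\Pi(z)^2$. Then $Q_{t+1}=qQ_t+2q\Gamma_t$. By (1.2) and the Cauchy–Schwarz inequality, $Q_t\ge m^2q^j/A$. On the other hand, for $t>3w$ and large $w_*$,
$$q^tQ_0\le q^wm\le m^2q^j/(2A).$$
Consequently
$$\frac{wm^2q^j}{2A}\le\sum_{3w<t\le4w}(Q_t-q^tQ_0)\le\frac2{1-q}\sum_{t<4w}\Gamma_t.$$
By (4.8), $\sum\pi'_U\ge cK^2q^{-(j-11w)}/w^2$, with $c$ independent of $K$. This proves (4.6) when $K\ge4/c$.

We also take $K\ge Bw_*^2q^{-w_*-1}$. By (4.4), $\mathsf H(j,w_*)$ then implies (4.5).

**Step 3: $\mathsf H(D,w_0)$ holds if $K_0$ is large.** Note that $q^{-D}$ has order $n^{2\alpha}(\ln n)^\alpha$.

*The case $\alpha<1/2$.* The phases in use form a Poisson process $\xi$ with mean measure $\nu=n_i\mu$, where $n_i\in[n/3,n]$ is the number of cycles of parity $i$. Write its total mass as $|\nu|=\sigma q^{-D}$. Then $cK_0/D\le\sigma\le1$, with $c$ independent of $K_0$.

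Let $1\le y\le h$. By (2.1), a cell $z$ of depth $D+y$ has $Z_z\ge y\,\xi(z)$. A Poisson variable $N$ with mean $\lambda$ satisfies $E(N-1)_+\ge e^{-1}\min(\lambda,\lambda^2)$. Thus, for $u$ of depth $D$ and $x<y$, (4.2) gives
$$\varphi_u(x)\ge\sum_zE\big(y\xi(z)-y-x\big)_+\ge\frac{y-x}e\sum_z\min\big(\nu(z),\nu(z)^2\big),\tag{4.9}$$
where $z$ runs over the cells of depth $D+y$ in $u$.

Call such a cell *light* if $\nu(z)<\sigma q^y/(72A)$. By (1.2), the light cells of each depth have total mass at most $|\nu|/72$. Call $y$ *bad for $u$* if the light cells of depth $D+y$ carry more than half of $\nu(u)$. Then
$$\sum_u\nu(u)\,\#\{y\text{ bad for }u\}\le2h|\nu|/72=w_0|\nu|/2.$$
So the cells $u$ with at most $w_0$ bad values carry at least half of $|\nu|$.

For these cells, let $G_u$ be the set of values that are not bad. By (4.9) we may take $\pi_u=\sigma\nu(u)/(144eA)$. For the other cells take $\pi_u=0$. Then $\sum\pi_u\ge cK_0^2q^{-D}/D^2$, which suffices when $K_0$ is large.

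*The case $\alpha=1/2$.* For $u$ of depth $D$, $Z_u$ is at least the sum of the $b_k$ over the events in $u$. For $1\le y\le h$ we have $b_k\ge y$ exactly when $k+1\le nq^y/\sqrt D$. This bound is at least $4$, so at least $nq^y/(4\sqrt D)$ cycles of parity $i$ qualify. The first part of (4.3) therefore holds with $G_u=\{1,\dots,h\}$ and $\pi_u=n\mu(u)/(4\sqrt D)$. Here $\sum\pi_u\ge cK_0q^{-D}/D^2$, which again suffices.

**Step 4: conclusion.** Apply (4.6) with $w=w_0,w_0/2,\dots$, until either (4.5) holds or $w=w_*$. In both cases we obtain (4.5) at a depth
$$j\ge D-22w_0\ge15D/16.$$
Only charged cells lose weight in (2.1), and each loses at most one unit. There are at most $Aq^{-j}/(1-q)$ charged cells of depth less than $j$. Hence $\sum EZ_v\ge q^{-j}$, the sum being over the charged cells of depth $d$. By (1.2), one of these cells satisfies
$$EZ_v\ge\frac{q^{-j}}2\Big(\frac{\mu(v)}\theta+\frac{q^d}A\Big).$$
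In particular, $EZ_v\ge4D$ and $(EZ_v)^2\ge q^{d-2j}\mu(v)/(A\theta)$.

The Poincaré inequality [7, Theorem 18.7] states that a square integrable function $f$ of a Poisson process $\eta$ with mean measure $\lambda$ satisfies
$$\operatorname{Var}f(\eta)\le\int E\big(f(\eta+\delta_s)-f(\eta)\big)^2\lambda(ds).$$
One event changes $Z_v$ by at most $2h\le D$, so $\operatorname{Var}Z_v\le D^2n\mu(v)$. As $n\theta\le Cq^{-D}$, we get
$$\frac{\operatorname{Var}Z_v}{(EZ_v)^2}\le CD^2q^{2j-d-D}\le CD^2q^{D/8}\to0.$$
Chebyshev's inequality completes the proof. ∎

### Proof of Theorem 2.1

We first bound the mass missed by $F_i$. For a charged cell $v$ of depth $d$, let $f_v=P(Z_v<2D)$. Let $B_l$ be the union of those cells with $f_v>2^{-l}$. We claim that $\mu(B_l)<lK_0\varepsilon_n$ for every $l\ge1$.

If not, restrict $\mu$ to $B_l$ and rescale it to a measure $\mu'$ of mass $K_0\varepsilon_n$. Then $\mu'$ satisfies (1.2) and $l\mu'\le\mu$. So $X$ contains $l$ independent cyclic processes, each with measure $\mu'$. Adding events cannot decrease $Z_v$. Lemma 4.2 therefore gives a cell $v\subset B_l$ with $f_v\le2^{-l}$, a contradiction.

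By Minkowski's inequality,
$$\|\mu([0,1)\setminus F_i)\|_2\le\sum_v\mu(v)f_v^{1/2}\le K_0\varepsilon_n\sum_{l\ge1}l\,2^{-(l-1)/2}\le C\varepsilon_n.\tag{4.10}$$

Next, the charged cells of depth $d$ have total length at most $A2^{-(1-\alpha)d}$. By Lemma 4.1, the length $|F_i|$ therefore satisfies
$$E|F_i|\le Cn^{-3(1-\alpha)/2},\qquad\big\||F_i|\big\|_4\le C\big(n^{-3(1-\alpha)/2}+n^{-1}\big).\tag{4.11}$$

Let $N_i$ be the number of cyclic events in $W_n$ with phase outside $F_i$ and cycle of parity $1-i$. Put $t_i=\int_{S_i}s\,ds\le n^2|F_i|$. Then
$$n\hat\theta_n-X^c(W_n)=\sum_{i=0}^1\Big(-N_i+\big(X^0(S_i)-at_i\big)+(a-\hat a_n)t_i\Big).$$
The cycles of parity $1-i$ are independent of $F_i$. Given $F_i$, the variable $N_i$ is Poisson with mean at most $n\mu([0,1)\setminus F_i)$. Since $n\varepsilon_n\ge1$, (4.10) gives $\|N_i\|_2\le Cn\varepsilon_n$.

The second term has norm $(aEt_i)^{1/2}\le Cn^{(1+3\alpha)/4}$. The count $X(W_n)$ is Poisson with mean $an^2/2+n\theta$, so $\|\hat a_n-a\|_4\le C/n$. By (4.11) and Hölder's inequality, the third term also has norm at most $Cn^{(1+3\alpha)/4}$. Since $(1+3\alpha)/4<2\alpha$, both terms are $o(n\varepsilon_n)$. This proves (2.3). ∎

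### Proof of Corollary 2.2

We have $\mathcal P_\alpha\subset\mathcal P_{1/4}$. On the latter class, the bound in (2.3) is $Cn^{-1/2}(\ln n)^{-3/4}=o(n^{-1/2})$. The assertions follow because $X^c(W_n)$ is Poisson with mean $n\theta$. ∎

### Proof of Theorem 3.1

**Upper bounds.** For $\alpha\le1/2$ these follow from Theorem 2.1 and Corollary 2.2. The corollary also gives $\limsup nR_n(\alpha)\le M$ for $\alpha\le1/4$.

For $\alpha>1/2$, put $L=\sum_{k=1}^{n-1}1/k$ and use the following form of the estimator of [9]:
$$\frac1L\sum_{k=1}^{n-1}\frac{X([k,k+1))-\hat a_n(k+\frac12)}k.$$
With $a$ in place of $\hat a_n$, it is unbiased and has variance $O(1/L)$. Substituting $\hat a_n$ changes it by $O(1/L)$ in $L^2$. Its risk is therefore $O(1/\ln n)$.

**The lower bound of order $1/n$.** Take $\mu=\theta\mu_0$, where $\mu_0$ is a point mass. For Remark 3.3, let $\mu_0$ instead be uniform on one cell of depth $J$. If $X^0$ and $X^c$ were observed separately, the Fisher information for $\theta$ would be $n/\theta$.

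Let $0<\gamma<M$. Choose a smooth prior density on $[M-\gamma,M]$ that vanishes at the endpoints and has finite Fisher information $I_\gamma$. The van Trees inequality [5] bounds the Bayes risk below by the reciprocal of the sum of the mean information and $I_\gamma$. Hence
$$R_n(\alpha)\ge\big(n/(M-\gamma)+I_\gamma\big)^{-1}.$$
It follows that $\liminf nR_n(\alpha)\ge M$.

**The lower bound of order $\varepsilon_n^2$.** Let $a=\bar a$ and $p=2^{\alpha-1}$, and take $J$ from (3.2). Fix an integer $l\ge1$ with $q^l\le\kappa:=(1-q)/8$.

Start from the cell $v_0=[1-2^{-l},1)$. Keep each half of each kept cell independently with probability $p$, down to depth $J$. Write the number of kept cells of depth $j$ as $q^{l-j}V_j$. Then $(V_j)$ is a nonnegative martingale with mean one, and
$$EV_J^2\le1+\sum_{t\ge1}(1-p)q^t\le1/(1-q).$$
The Paley–Zygmund inequality and the maximal inequality show that the event
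$$\mathcal G=\{V_J\ge1/2,\ \max_jV_j\le q^{-l}\}$$
has probability at least $2\kappa-\kappa=\kappa$.

Give each kept cell of depth $J$ the mass $m=\delta\varepsilon_nq^{J-l}$, where $\delta\in(0,1)$ is a small constant. For now, spread this mass uniformly over the cell. On $\mathcal G$, (1.2) holds for $j\le J$ and $\delta\varepsilon_n/2\le\theta\le M$. Let $P_1$ be the law of the data under this prior, and let $P_0$ be the law when $\mu=0$.

To compare these laws, put
$$r=\begin{cases}1/(1-\alpha),&\alpha\le1/2,\\2,&\alpha>1/2,\end{cases}\qquad\rho=2p^r,\qquad f(x)=(1+x)^r-1-rx\quad(x\ge-1).$$
Then $1<r\le2$. Also $\rho=1$ for $\alpha\le1/2$, and $\rho>1$ otherwise. Since
$$xf'(x)-rf(x)=r\big(1+(r-1)x-(1+x)^{r-1}\big)\ge0,$$
the function $t\mapsto t^{-r}f(tx)$ is nondecreasing. Hence
$$f(px)\le p^rf(x)\quad(x\ge-1),\qquad f(x)\le x^r\quad(x\ge0).\tag{4.12}$$

For $v\subset v_0$, let $\Lambda_v$ be the likelihood ratio, with respect to $P_0$, of the events with phase in $v$, given that $v$ is kept. Then $dP_1/dP_0=\Lambda_{v_0}$ and
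$$\Lambda_v=(1-p+p\Lambda_{v'})(1-p+p\Lambda_{v''}).$$
Let $g_j$ be the maximum of $E_0\Lambda_v^r-1=E_0f(\Lambda_v-1)$ over the cells $v\subset v_0$ of depth $j$. By independence and (4.12),
$$g_{j-1}\le(1+p^rg_j)^2-1\le\rho g_j(1+g_j).\tag{4.13}$$

At depth $J$, the Poisson likelihood formula and (4.12) give
$$\ln E_0\Lambda_v^r=\sum_{k<n}\int_{k+v}f\Big(\frac{m2^J}{as}\Big)as\,ds\le C\delta^r\rho^{-J}\,\varepsilon_n^r\sum_{k<n}(k+\tfrac12)^{1-r}.$$
The last sum is $O(n^{2-r})$ if $\alpha<1/2$, and in that case $\varepsilon_n^r=n^{r-2}/\ln n$. Otherwise the sum is $O(\ln n)$. By (1.3), its product with $\varepsilon_n^r$ is in every case at most $C/\Sigma$, where $\Sigma=\sum_{j=0}^J\rho^{-j}$.

Thus, for any $\eta\in(0,1/4]$, a sufficiently small $\delta$ gives $g_J\le\eta\rho^{-J}/\Sigma$. Downward induction in (4.13) yields $g_j\le2\eta\rho^{-j}/\Sigma$, because the accumulated factors $1+g_j$ have product at most $e^{2\eta}\le2$. In particular,
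$$E_0f(\Lambda_{v_0}-1)\le2\eta.$$
As $f(x)\ge c\min(x^2,|x|)$, we can fix $\delta$ so that the total variation distance between $P_1$ and $P_0$ is at most $\kappa/4$.

This prior suffices for Remark 3.3. To obtain (1.2) at every depth on $\mathcal G$, place the mass of each kept cell of depth $J$ at an independent uniformly distributed point of that cell. Call the resulting law of the data $P_2$. Under both priors, a kept cell produces a Poisson number of cyclic events with mean $nm$, and a single such event has the same law. The two sets of data can therefore be coupled to agree unless some cell produces at least two cyclic events. This has probability at most
$$q^{l-J}(nm)^2\le Cn^2q^J\le C/n.$$
So $P_2$ is within $\kappa/2$ of $P_0$ in total variation.

Finally, let an estimator $T$ have maximal risk $R$, and put $t=\delta\varepsilon_n/4$. On $\mathcal G$ the parameter belongs to $\mathcal P_\alpha$ and $\theta\ge2t$. By Markov's inequality,
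$$P_0(T\ge t)\le R/t^2,\qquad P_2(T\ge t)\ge\kappa-R/t^2.$$
Hence $R\ge\kappa t^2/4=c\varepsilon_n^2$, which proves (3.1). For $\alpha>1/4$ we have $n\varepsilon_n^2\to\infty$, and the last assertion follows. ∎

## References

[1] P. Collet, J.-P. Eckmann, V. Glaser and A. Martin (1984). Study of the iterations of a mapping associated to a spin glass model. *Comm. Math. Phys.* 94, 353–370.

[2] O. Collier, L. Comminges and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

[3] O. Collier and A. S. Dalalyan (2017). Estimating linear functionals of a sparse family of Poisson means. arXiv:1712.01775.

[4] B. Derrida and M. Retaux (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156, 268–290.

[5] R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

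[6] R. Helmers and I W. Mangku (2009). Estimating the intensity of a cyclic Poisson process in the presence of linear trend. *Ann. Inst. Statist. Math.* 61, 599–628.

[7] G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[8] N. Lev, R. Peled and Y. Peres (2015). Separating signal from noise. *Proc. London Math. Soc.* 110, 883–931.

[9] I W. Mangku (2005). A note on estimation of the global intensity of a cyclic Poisson process in the presence of linear trend. *Journal of Mathematics and Its Applications* 4(2), 1–12.
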